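# Optimal Sketch Sizes for One-Shot Data-Driven Low Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm 1Shot2Vec of Indyk, Wagner and Woodruff builds a sparse sketching matrix from one training matrix. It hashes the rows into blocks and takes two singular vectors from each block. They proved that two calls, with $\mathrm{poly}(k\log(n)/\epsilon)$ rows in total, give a rank-$k$ approximation of the training matrix with additive error.

We show that one call with $O(k/\epsilon)$ rows suffices. We then show that one call on the top $k$ left singular vectors of the training matrix gives *relative* error with $O(k^{3/2}+k/\epsilon)$ rows, together with an error bound for unseen matrices. This improves on the $O(k^2+k/\epsilon)$ rows of CountSketch without learning the positions of the non-zero entries.

For $k\ge3$ both bounds are optimal, even against algorithms that choose the best possible values on the same sparsity pattern. More generally, with $s\le 2k/3$ vectors per block, the optimal size for relative error is $\Theta(k^{1+1/s}+k/\epsilon)$. With two independent hash functions it is $\Theta(k/\epsilon)$.

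## 1 Introduction

Many fast algorithms for low rank approximation (LRA) compress the input $A\in\mathbb R^{n\times d}$ to a product $SA$, and then search for an approximation in the row space of that product. The number of rows of the sketching matrix $S$ governs the memory use, and its sparsity governs the time needed to form $SA$. A standard choice is CountSketch, which has one random sign in each column. It yields a $(1+\epsilon)$-approximation of rank $k$ with $O(k^2+k/\epsilon)$ rows [8, 22, 23, 30].

**Learning the sketch.** Indyk, Vakilian and Yuan [18] proposed to keep the random positions of CountSketch and to fit the values to past inputs by gradient descent. Indyk, Wagner and Woodruff [19] found that much of the empirical benefit can be obtained in closed form from a single matrix. Their algorithm **1Shot2Vec** splits the rows of that matrix into $m$ random blocks. From each block it takes the top left singular vector and one more, sampled in proportion to its squared singular value. Their main theorem [19, Theorem 2.1] says that if $S$ concatenates two calls on $A$, with two different values of $m=\mathrm{poly}(k\log(n)/\epsilon)$, then with probability $0.99$ the squared error on $A$ is at most $\|A-A_k\|_F^2+\epsilon\|A\|_F^2$.

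**Gaps in the analysis.** This guarantee needs two calls and an unspecified polynomial that depends on $n$. It covers only the training matrix. It is also additive, and [19] notes that relative error fails for the algorithm. The theorem is therefore weaker than what is known for CountSketch with no training. We ask how small a sketch can be when its positions are random and only its values are learned, and whether a closed-form rule attains that size.

### 1.1 Our Results

We answer both questions up to constant factors.

**Additive error:** One call to the unmodified 1Shot2Vec with $m$ blocks has expected excess error at most $(k/m)\|A\|_F^2$ (Theorem 2.1).

**Relative error:** Our main result concerns running 1Shot2Vec on the matrix $U$ of top $k$ left singular vectors of $A$. Then $O(k^{3/2}+k/\epsilon)$ rows give error $(1+\epsilon)\|A-A_k\|_F^2$. On any fixed test matrix $B$, the same number of rows gives error $(1+\epsilon)\|B-UU^\top B\|_F^2$ (Theorem 2.2).

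**Optimality:** No choice of values on the same pattern improves the order of either bound. We also determine the optimal size for $s$ vectors per block, and for independent hash functions (Theorems 2.3 and 2.4, Corollary 2.5).

| Sketch | Positions | Error | Rows |
|---|---|---|---|
| 1Shot2Vec, two calls [19] | random | additive | $\mathrm{poly}(k\log(n)/\epsilon)$ |
| CountSketch [30] | random | relative | $O(k^2+k/\epsilon)$ |
| Li et al. [20] | learned | relative | $O(k\log k+k/\epsilon)$ |
| Row selection [5] | learned | relative | $O(k/\epsilon)$ |
| **1Shot2Vec on $A$, one call** | random | additive | $\Theta(k/\epsilon)$ |
| **1Shot2Vec on $U$, one call** | random | relative | $\Theta(k^{3/2}+k/\epsilon)$ |
| **Theorem 2.3, $s$ vectors per block** | random | relative | $\Theta(k^{1+1/s}+k/\epsilon)$ |
| **Theorem 2.3, two hash functions** | random | relative | $\Theta(k/\epsilon)$ |

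**Limitations.** Our bounds are worst-case, the constants are not optimized, and we report no experiments. Theorems 2.1 and 2.3 cover only the training matrix. We also leave open whether some data-oblivious distribution of values matches Theorem 2.2 on the same pattern.

### 1.2 Preliminaries

**Notation.** We assume $1\le k\le n$ and write $A_k$ for a best approximation of $A$ of rank at most $k$. The rows of a matrix $X$ are $x_1,\dots,x_n$, written as column vectors. A *top-$k$ basis* of $A$ is a matrix $U\in\mathbb R^{n\times k}$ with $U^\top U=I$ and $UU^\top A=A_k$.

**The SCW algorithm.** As in [19], $\mathrm{SCW}(S,B)$ is the best Frobenius approximation of $B$ of rank at most $k$ whose rows lie in the row space of $SB$. It is computed by projecting onto that space and truncating the SVD [5, Lemma 2.3]. Suppose $U\in\mathbb R^{n\times k}$ has orthonormal columns and the rows of $C\in\mathbb R^{k\times d}$ lie in the row space of $SB$. Comparing with $UC$ gives

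$$\|B-\mathrm{SCW}(S,B)\|_F^2\le\|B-UU^\top B\|_F^2+\|C-U^\top B\|_F^2.\tag{1}$$

**Sparsity patterns.** A *pattern* is a list of sets $N_1,\dots,N_n\subseteq[M]$. A matrix $S\in\mathbb R^{M\times n}$ *fits* it if, for every $r$, column $r$ is supported within $N_r$. Two random patterns with $M=sm$ are of particular interest. In both, the rows form $s$ layers of size $m$, and each column has one position in each layer.

- In the *shared pattern*, one uniformly random function $h:[n]\to[m]$ gives the positions in all layers. CountSketch has this pattern with $s=1$, and 1Shot2Vec has it with $s=2$.
- In the *stacked pattern*, the layers use independent uniformly random functions.

### 1.3 Related Work

The closest work after [19] is by Li, Lin, Liu, Vakilian and Woodruff [20]. They point out that with one random position per column, the birthday paradox forces $\Omega(k^2)$ rows for relative error, however the values are trained. They therefore learn the positions. This gives $O(k\log k+k/\epsilon)$ rows for matrices whose ridge leverage scores resemble those of the training data. We show that a second vector per block already breaks the quadratic barrier with random positions. Generalization bounds for learned sketches appear in [2, 26]. These control the gap between training and test error, whereas we bound the error itself.

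If rows may be selected freely, $O(k/\epsilon)$ of them suffice for additive error [15] and for relative error [5], and $\Omega(k/\epsilon)$ are needed for relative error [12]. That lower bound does not cover learned linear combinations of rows. Our Theorem 2.1 follows the unbiased estimator approach of [15]. Our Theorem 2.3 combines the sparsification lemma of [5] with the residual correction behind adaptive sampling [11, 12] and the matching argument of cuckoo hashing [24].

Oblivious subspace embeddings with $s$ independently placed entries per column achieve $k^{1+O(1/s)}\log k$ rows [10], and $O(k)$ rows at logarithmic sparsity [16]. For a one-sided bound, called injectivity [7], sparsity $O(\sqrt{\log k})$ suffices with $O(k)$ rows [4]. Constant sparsity does not, under mild structural assumptions [17]. We use the standard reduction of LRA to injectivity and approximate matrix multiplication [9, 27].

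For $s>2$, our sampling rule keeps the large items and stratifies the rest. This idea comes from particle filtering [14], and versions of it have been applied to singular values in [1, 3, 21]. Our contribution is its analysis on the blocks of a random partition.

## 2 One-Shot LRA Algorithms

### 2.1 The Closed-Form Algorithm

Algorithm 1 extends 1Shot2Vec to $s\ge2$ vectors per block. For $s=2$ we have $q_j=1$ and a single sampled point, so it is exactly 1Shot2Vec run on $X$.

---

**Algorithm 1:** $\mathrm{OneShot}(X,m,s)$

Draw $h:[n]\to[m]$ uniformly. Independently for each $j\in[m]$:

1. Let $I_j=h^{-1}(j)$, and let $X^{(j)}$ be $X$ with the rows outside $I_j$ set to zero.
2. Let $\lambda_{j,1}\ge\lambda_{j,2}\ge\cdots$ be the squared singular values of $X^{(j)}$, padded with zeros. For $\lambda_{j,l}>0$, let $w_{j,l}\in\mathbb R^n$ be the corresponding left singular vector. Put $\tau_{j,t}=\sum_{l>t}\lambda_{j,l}$.
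3. Let $\theta_j=\min_{1\le q\le s-1}\tau_{j,q}/(s-q)$, attained at $q=q_j$. Select every $l\le q_j$ with $\lambda_{j,l}>0$.
4. If $\theta_j>0$, divide $[0,\tau_{j,q_j})$ into consecutive intervals of lengths $\lambda_{j,l}$, for $l=q_j+1,q_j+2,\dots$. For $a=1,\dots,s-q_j$, draw an independent uniform point in $[(a-1)\theta_j,a\theta_j)$ and select the index whose interval contains it.
5. Make the selected vectors $w_{j,l}^\top$ rows of $S$, adding zero rows to reach $s$ rows for this block.

---

The output has $M=sm$ rows and fits the shared pattern.

**Consistency.** Our first theorem improves the bound of [19] for the same algorithm.

**Theorem 2.1.** *For every $A\in\mathbb R^{n\times d}$, $m\ge1$ and $s\ge2$, the matrix $S=\mathrm{OneShot}(A,m,s)$ satisfies*

$$\mathbb E\|A-\mathrm{SCW}(S,A)\|_F^2\le\|A-A_k\|_F^2+\frac{k}{(s-1)m}\|A\|_F^2.$$

*In particular, one call to 1Shot2Vec with $m\ge100k/\epsilon$ has error at most $\|A-A_k\|_F^2+\epsilon\|A\|_F^2$ with probability at least $0.99$.*

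**Relative error and unseen matrices.** When the algorithm runs on $A$, a few large directions can dominate every block and hide the remaining top directions. Running it on a top-$k$ basis gives these directions equal weight.

**Theorem 2.2.** *There is an absolute constant $C_0$ such that the following holds for all $s\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Fix $U\in\mathbb R^{n\times k}$ with orthonormal columns and a finite set $\mathcal A_{\rm test}\subset\mathbb R^{n\times d}$. If*

$$sm\ge C_0\left(k\Big(\frac k\delta\Big)^{1/s}+k\log^3\frac k\delta+\frac{k}{\epsilon\delta}\right),$$

*then with probability at least $1-\delta$ the matrix $S=\mathrm{OneShot}(U,m,s)$ satisfies*

$$\sum_{B\in\mathcal A_{\rm test}}\|B-\mathrm{SCW}(S,B)\|_F^2\le(1+\epsilon)\sum_{B\in\mathcal A_{\rm test}}\|B-UU^\top B\|_F^2.$$

*In particular, one call to 1Shot2Vec on a top-$k$ basis of $A$, with $m=O(k^{3/2}+k/\epsilon)$, has error at most $(1+\epsilon)\|A-A_k\|_F^2$ on $A$ with probability at least $0.99$.*

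The row spaces of $B_k$ and $B-B_k$ are orthogonal, so

$$\|B-UU^\top B\|_F^2\le\|B-B_k\|_F^2+\|(I-UU^\top)B_k\|_F^2.$$

Thus the sketch is nearly optimal on test matrices whose top-$k$ part lies near the training subspace, however their remaining parts behave. Given $U$, the block SVDs take $O(nk^2)$ operations in total.

### 2.2 An Algorithm for General Patterns

Call a random pattern *balanced* if the sets $N_r$ are i.i.d., have size $s$, and contain each $i\in[M]$ with probability $s/M$. The shared and stacked patterns are balanced. Let $\mu(t)$ be the probability that $t$ independent copies of $N_1$ have no system of distinct representatives. This one quantity controls when relative error is possible.

**Theorem 2.3.** *Consider a balanced pattern with $M$ rows.*

*(a) If $M\ge8k$, a randomized polynomial time algorithm, given $A$ and the pattern, finds $S$ fitting the pattern such that*

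$$\|A-\mathrm{SCW}(S,A)\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2$$

*with probability at least $1-\mu(4k)-100k/(\epsilon M)$.*

*(b) For some $A$ of rank $k$, with probability at least $\mu(k)$, every $S$ fitting the pattern has $\mathrm{SCW}(S,A)\ne A$.*

### 2.3 Lower Bounds

The next theorem allows the values of $S$ to depend arbitrarily on $A$. It therefore applies even to the method of [18] trained to a global optimum.

**Theorem 2.4.** *There is an absolute constant $c>0$ such that the following holds. Let $k\ge3s/2$ and $n,d\ge12\max\{M,k\}$. For every distribution on patterns with $M$ rows and at most $s$ positions per column, there is a non-zero $A\in\mathbb R^{n\times d}$ such that, with probability at least $0.99$, every $S$ fitting the pattern satisfies*

$$\|A-\mathrm{SCW}(S,A)\|_F^2\ge\|A-A_k\|_F^2+\frac{ck}{\max\{M,k\}}\|A\|_F^2.$$

Define the *optimal size* as the least $M=sm$ such that, for every $A$ of any dimensions, with probability at least $0.99$ some $S$ fitting the pattern achieves the required error on $A$.

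**Corollary 2.5.** *Let $k\ge3s/2$ and $0<\epsilon\le1/2$. Up to absolute constant factors, the optimal size is:*

1. *$k/\epsilon$ for additive error on the shared pattern, for $s\ge2$;*
2. *$k^{1+1/s}+k/\epsilon$ for relative error on the shared pattern, for $s\ge1$;*
3. *$k/\epsilon$ for relative error on the stacked pattern, for $s\ge2$.*

Algorithm 1 attains the first bound. It attains the second whenever $s\ge2$ and $\log^3k=O(k^{1/s})$, and so for every fixed $s\ge2$.

### 2.4 Overview of Analysis

**Additive error: Theorem 2.1.** Weighting each sampled vector by the inverse of its expected number of selections gives an unbiased estimator of matrix products. The variance charged to a row is governed by the mass of its block beyond the top singular value. This is at most the mass of the *other* rows in the block, whose expectation is at most $\|A\|_F^2/m$. The bound does not depend on how heavy the row is, so all rows can be treated alike.

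**Relative error: Theorem 2.2.** We also need the estimator of $U^\top U$ to be bounded below. A second moment bound would require $k^2$ rows. Matrix concentration does not apply directly either, since with $k^{3/2}$ blocks about $\sqrt k$ of them may contain two rows of norm one.

We apply concentration only to blocks with small $\theta_j$. In the other blocks we track the mass that the algorithm fails to select. Losing much mass in one block is roughly as unlikely as a collision of $s+1$ rows, which gives the exponent $1+1/s$. Our bound on the total lost mass still exceeds one by logarithmic factors. To avoid paying these, we show that different blocks lose mass in nearly orthogonal directions.

**General patterns: Theorem 2.3.** We choose $4k$ rows of $A$ that give a constant factor approximation and match them to distinct rows of $S$. Random signs in the other rows of $S$ then estimate the correction needed to reach $1+\epsilon$.

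**Lower bound: Theorem 2.4.** On a fixed pattern, $k$ vectors in the row space of $S$ are described by $ns+Mk$ parameters. When this is at most $3nk/4$, a count of sign patterns shows that they cannot approximate a random $n\times k$ matrix. We plant such a matrix as the top subspace of $A$.

## A Proof of Theorem 2.1

### A.1 Preliminaries

Consider a run of $\mathrm{OneShot}(X,m,s)$ on an arbitrary $X$. We omit the subscript $j$ when the block is clear. Since $\theta\le\tau_i/(s-i)$ for $1\le i\le s-1$,

$$\theta\le\frac{\tau_1}{s-1}\le\frac{\tau_0}{s-1},\qquad\theta^{s-1}\le\frac{\tau_1\cdots\tau_{s-1}}{(s-1)!}.\tag{2}$$

**Lemma A.1** (products of tails). *For every $r\in[n]$ and integer $t\ge1$,*

$$\mathbb E\big[\tau_{h(r),1}\cdots\tau_{h(r),t}\big]\le\big(\|X\|_F^2/m\big)^t.$$

*Proof.* Let $J=I_{h(r)}$. If $T\subseteq J$ has $i$ elements, keeping only the rows in $T$ approximates the block with rank at most $i$. Hence $\tau_i\le\sum_{r'\in J\setminus T}\|x_{r'}\|^2$. It follows that

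$$\tau_1\cdots\tau_t\le\sum_{\substack{r_1,\dots,r_t\in J\setminus\{r\}\\ \text{distinct}}}\|x_{r_1}\|^2\cdots\|x_{r_t}\|^2.$$

Indeed, the sum over $r_t$ is at least $\tau_t$, by taking $T=\{r,r_1,\dots,r_{t-1}\}$. The sum over $r_{t-1}$ is then at least $\tau_{t-1}$, and so on. (If $|J|\le t$, both sides vanish.) A fixed tuple of distinct indices other than $r$ lies in $J$ with probability $m^{-t}$. Taking expectations proves the lemma. $\square$

**Lemma A.2** (one block). *Condition on $h$ and fix a block.*

*(i) Every $l>q$ has $\lambda_l\le\theta$.*

*(ii) If $\theta>0$, each $l>q$ is selected $\lambda_l/\theta$ times in expectation.*

*(iii) The expected sum of $\lambda_l$ over the unselected indices is at most $s\tau_s$.*

*Proof.* (i) If $q=s-1$, then $\lambda_{q+1}\le\tau_q=\theta$. Otherwise, by minimality,

$$\lambda_{q+1}=\tau_q-\tau_{q+1}\le(s-q)\theta-(s-q-1)\theta=\theta.$$

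(ii) The densities of the sampled points sum to $1/\theta$ throughout $[0,\tau_q)$.

(iii) If $\theta=0$, every index with $\lambda_l>0$ is selected. Otherwise let $b_a=\lambda_{q+1}+\dots+\lambda_{q+a}$, so that index $q+a$ has the interval $[b_{a-1},b_a)$. Let $1\le a\le s-q$. By (i), $b_{a-1}\le(a-1)\theta$. So the $a$th point selects $q+a$ unless it falls in $[b_a,a\theta)$. By (i) again, the length of this interval is

$$\sum_{i=1}^a(\theta-\lambda_{q+i})\le\sum_{i=1}^{s-q}(\theta-\lambda_{q+i})=\tau_s.$$

Thus index $q+a$ contributes at most $\lambda_{q+a}\tau_s/\theta\le\tau_s$ in expectation. There are at most $s-1$ such indices, and the indices beyond $s$ contribute at most $\tau_s$ together. $\square$

### A.2 Estimating Matrix Products

For the analysis only, define a symmetric $n\times n$ matrix $W$ as a sum over all selections, counted with multiplicity. A selection in step 3 contributes $w_{j,l}w_{j,l}^\top$. A selection in step 4 contributes $(\theta_j/\lambda_{j,l})w_{j,l}w_{j,l}^\top$. For every $B$, the rows of $WB$ lie in the row space of $SB$.

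**Lemma A.3.** *For every fixed matrix $Z$ with $n$ rows,*

$$\mathbb E\|X^\top WZ-X^\top Z\|_F^2\le\frac{\|X\|_F^2\|Z\|_F^2}{(s-1)m}.$$

*Proof.* Condition on $h$. By Lemma A.2(ii), the mean of $W$ is $\Pi=\sum_{j,l:\lambda_{j,l}>0}w_{j,l}w_{j,l}^\top$. Since $\Pi X=X$, the mean of $X^\top WZ$ is $X^\top Z$.

The random part of $X^\top WZ$ is a sum of independent terms, one for each sampled point. Since $\|X^\top w_{j,l}\|^2=\lambda_{j,l}$, a point that selects $l$ in block $j$ gives a term of squared norm $\theta_j^2\|Z^\top w_{j,l}\|^2/\lambda_{j,l}$. Bound each variance by the second moment and apply Lemma A.2(ii). The conditional mean squared error is then at most

$$\sum_j\theta_j\sum_l\|Z^\top w_{j,l}\|^2\le\sum_j\theta_j\sum_{r\in I_j}\|z_r\|^2=\sum_r\theta_{h(r)}\|z_r\|^2.$$

The inequality holds because the $w_{j,l}$ are orthonormal and supported on $I_j$. Finally, (2) and Lemma A.1 give $\mathbb E\theta_{h(r)}\le\|X\|_F^2/((s-1)m)$. $\square$

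### A.3 Putting Everything Together

Let $U$ be a top-$k$ basis of $A$, and apply (1) with $B=A$ and $C=U^\top WA$. The excess error is at most $\|A^\top WU-A^\top U\|_F^2$. Lemma A.3 with $X=A$ and $Z=U$ gives the bound in expectation. The excess is non-negative, so Markov's inequality gives the bound in probability. $\square$

## B Proof of Theorem 2.2

### B.1 Preliminaries

Now $X=U$, so $\|X\|_F^2=k$. Put $M=sm$ and $\gamma=4ek/M$. Let $y_{j,l}=U^\top w_{j,l}/\sqrt{\lambda_{j,l}}$ be the right singular vectors of block $j$, and set

$$G_j=\sum_{r\in I_j}u_ru_r^\top=\sum_l\lambda_{j,l}\,y_{j,l}y_{j,l}^\top.$$

Then $\sum_jG_j=I$. Write $H=U^\top WU=\sum_jH_j$. Here $H_j$ has a term $\lambda_{j,l}y_{j,l}y_{j,l}^\top$ for each selection in step 3, and a term $\theta_jy_{j,l}y_{j,l}^\top$ for each selection in step 4. The main task is to show that $H\succeq I/2$ with high probability.

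We use the matrix Bernstein inequality [28, Theorem 1.4]. It states that if $D_i$ are independent symmetric $k\times k$ matrices with $\mathbb ED_i=0$, $D_i\preceq bI$ and $\sum_i\mathbb ED_i^2\preceq vI$, then for $t>0$,

$$\Pr\Big[\lambda_{\max}\Big(\sum_iD_i\Big)\ge t\Big]\le k\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$

### B.2 Block Classification

Fix $\eta>0$. Call block $j$ *light* if $\theta_j\le\eta$, and *heavy* otherwise. This depends only on $h$.

#### B.2.1 Light Blocks

**Lemma B.1.** *With probability at least $1-ke^{-1/(35\eta)}$, we have $\sum_{j\text{ light}}(G_j-H_j)\preceq I/4$.*

*Proof.* Condition on $h$, and let $Y_i$ be the independent terms that step 4 contributes to $H$ in the light blocks. By Lemma A.2(ii), the sum in the statement equals $\sum_i(\mathbb EY_i-Y_i)$, and $\sum_i\mathbb EY_i\preceq I$. Since $0\preceq Y_i\preceq\eta I$, we have $\mathbb EY_i-Y_i\preceq\eta I$ and

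$$\sum_i\mathbb E(\mathbb EY_i-Y_i)^2\preceq\sum_i\mathbb EY_i^2\preceq\eta I.$$

Apply the Bernstein inequality with $b=v=\eta$ and $t=1/4$. $\square$

#### B.2.2 Heavy Blocks

For a heavy block, define its *loss* as

$$R_j=\sum_{l\text{ unselected}}\lambda_{j,l}\,y_{j,l}y_{j,l}^\top.$$

For a light block put $R_j=0$. By Lemma A.2(i), every heavy block satisfies

$$H_j\succeq G_j-R_j,\qquad\|R_j\|_2\le\theta_j.\tag{3}$$

**Lemma B.2** (size of the losses). *For every $x>0$,*

$$\mathbb E\sum_{j:\theta_j>x}\operatorname{tr}R_j\le k(\gamma/x)^s.$$

*Proof.* By Lemma A.2(iii) and then (2), the left side is at most

$$\frac s{x^s}\,\mathbb E\sum_j\theta_j^s\tau_{j,s}\le\frac{2}{x^s(s-1)!}\,\mathbb E\sum_j\tau_{j,0}\tau_{j,1}\cdots\tau_{j,s}.$$

Since $\tau_{j,0}=\sum_{r\in I_j}\|u_r\|^2$, the last sum equals $\sum_r\|u_r\|^2\tau_{h(r),1}\cdots\tau_{h(r),s}$. By Lemma A.1 its expectation is at most $k(k/m)^s$. Using $s!\ge(s/e)^s$, we obtain the bound $2sk\,(ek/(Mx))^s$. This is at most $k(\gamma/x)^s$, as $2s\le4^s$. $\square$

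**Lemma B.3** (near orthogonality).

$$\mathbb E\sum_{i\ne j}\operatorname{tr}(R_iR_j)\le k(\gamma/\eta)^{2s-1}.$$

*Proof.* We may assume $m\ge2$. Fix $i$, and condition on $I_i$ and on the choices made in block $i$. This determines $R_i$. The other rows are hashed uniformly and independently into $m-1$ blocks, and their squared norms sum to at most $k$.

Let $r\notin I_i$. By Markov's inequality, (2), and Lemma A.1 applied to these remaining rows, the conditional probability that the block of $r$ is heavy is at most

$$\frac1{(s-1)!}\Big(\frac k{(m-1)\eta}\Big)^{s-1}\le\Big(\frac{ek}{(s-1)(m-1)\eta}\Big)^{s-1}\le(\gamma/\eta)^{s-1}.$$

The last step uses $(s-1)(m-1)\ge M/4$. Since $R_j\preceq G_j$,

$$\sum_{j\ne i}R_j\preceq\sum_{r\notin I_i}\mathbf 1[\theta_{h(r)}>\eta]\,u_ru_r^\top.$$

The conditional mean of the right side is at most $(\gamma/\eta)^{s-1}I$ in the semidefinite order. Therefore

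$$\mathbb E\sum_{j:j\ne i}\operatorname{tr}(R_iR_j)\le(\gamma/\eta)^{s-1}\,\mathbb E\operatorname{tr}R_i.$$

Sum over $i$ and apply Lemma B.2 with $x=\eta$. $\square$

### B.3 Preserving the Training Subspace

**Lemma B.4.** *The bound $H\succeq I/2$ fails with probability at most*

$$ke^{-1/(35\eta)}+8k(8\gamma)^s+64k(\gamma/\eta)^{2s-1}.$$

*Proof.* Let $P=[R_1^{1/2}\ \cdots\ R_m^{1/2}]$. Then $\sum_jR_j=PP^\top$ has the same spectral norm as $P^\top P$, whose $(i,j)$ block is $R_i^{1/2}R_j^{1/2}$. Separate the diagonal blocks and bound the rest in Frobenius norm:

$$\Big\|\sum_jR_j\Big\|_2\le\max_j\|R_j\|_2+\Big(\sum_{i\ne j}\operatorname{tr}(R_iR_j)\Big)^{1/2}.$$

If $\|R_j\|_2>1/8$, then $\operatorname{tr}R_j>1/8$, and $\theta_j>1/8$ by (3). So Lemma B.2 and Markov's inequality show that the first term exceeds $1/8$ with probability at most $8k(8\gamma)^s$. By Lemma B.3, the second term exceeds $1/8$ with probability at most $64k(\gamma/\eta)^{2s-1}$.

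If neither happens and the event of Lemma B.1 holds, then (3) gives

$$H\succeq I-\sum_{j\text{ light}}(G_j-H_j)-\sum_jR_j\succeq I/2.\qquad\square$$

### B.4 Putting Everything Together

Let $\kappa=k/\delta\ge2$ and $\eta=1/(35\ln(6\kappa))$. Each of the three terms in Lemma B.4 is at most $\delta/6$, provided that

$$\frac1\gamma\ge\max\Big\{8(48\kappa)^{1/s},\ 35\ln(6\kappa)\,(384\kappa)^{1/(2s-1)}\Big\}.\tag{4}$$

For $s\ge2$ we have $1/(2s-1)\le2/(3s)$. Hence, by the AM–GM inequality,

$$\kappa^{1/(2s-1)}\ln(6\kappa)\le(\kappa^{1/s})^{2/3}\big(\ln^3(6\kappa)\big)^{1/3}\le\kappa^{1/s}+\ln^3(6\kappa).$$

So the hypothesis of the theorem implies (4) when $C_0$ is large enough. Thus $H\succeq I/2$ with probability at least $1-\delta/2$.

Suppose this holds. For a test matrix $B$, let $B^\perp=B-UU^\top B$, and apply (1) with

$$C=H^{-1}U^\top WB=U^\top B+H^{-1}U^\top WB^\perp.$$

This gives

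$$\|B-\mathrm{SCW}(S,B)\|_F^2\le\|B^\perp\|_F^2+4\|U^\top WB^\perp\|_F^2.$$

Since $U^\top B^\perp=0$, Lemma A.3 gives the unconditional bound

$$\mathbb E\sum_B4\|U^\top WB^\perp\|_F^2\le\frac{8k}M\sum_B\|B^\perp\|_F^2.$$

For $M\ge16k/(\epsilon\delta)$, the sum on the left is at most $\epsilon\sum_B\|B^\perp\|_F^2$ with probability at least $1-\delta/2$. A union bound proves the general statement. For the last claim, take $s=2$, $\delta=0.01$ and $\mathcal A_{\rm test}=\{A\}$, and note that $\log^3\kappa=O(\sqrt\kappa)$. $\square$

## C Proof of Theorem 2.3

We use the following result.

**Lemma C.1** ([5, Lemma 3.6]). *Let $U\in\mathbb R^{n\times k}$ have orthonormal columns, let $Y$ have $n$ rows, and let $k<t\le n$ be an integer. In deterministic polynomial time one can find a non-negative diagonal matrix $D$, with at most $t$ non-zero entries, such that $U^\top DU\succeq(1-\sqrt{k/t})^2I$ and $\|D^{1/2}Y\|_F\le\|Y\|_F$.*

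**Choosing rows.** Let $U$ be a top-$k$ basis of $A$, and let $A^\perp=A-A_k$. Apply Lemma C.1 with $Y=A^\perp$ and $t=4k$. (If $n\le4k$, take $D=I$.) Let $T$ be the support of $D$, and define

$$K=(U^\top DU)^{-1}U^\top D,\qquad Z=A-UKA.$$

Since $KU=I$, we have $Z=A^\perp-UKA^\perp$. Also $\|(U^\top DU)^{-1}U^\top D^{1/2}\|_2\le2$. Therefore

$$\|Z\|_F^2=\|A^\perp\|_F^2+\|KA^\perp\|_F^2\le5\|A^\perp\|_F^2.\tag{5}$$

None of these objects depends on the pattern.

**Filling the pattern.** With probability at least $1-\mu(4k)$, the sets $N_r$, $r\in T$, have distinct representatives. Condition on these sets, assume that representatives exist, and find them by bipartite matching. For $r\in T$, set the row of $S$ that represents $N_r$ to $e_r^\top$.

Let $F$ be the set of remaining rows, and let $f=|F|\ge M/2$. For $i\in F$, let row $i$ of $S$ be $g_i^\top$. This vector has an independent random sign at each $r\notin T$ with $i\in N_r$, and is zero elsewhere.

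**Bounding the error.** Put $\alpha=M/(sf)$ and

$$W=\sum_{r\in T}e_re_r^\top+\alpha\sum_{i\in F}g_ig_i^\top,\qquad\Delta=W-I.$$

The rows and columns of $\Delta$ indexed by $T$ vanish. For $r\notin T$, the entry $W_{rr}=\alpha|N_r\cap F|$ has mean one. The variable $|N_r\setminus F|$ lies in $[0,s]$ and has mean $|T|s/M$. Hence, for distinct $r,r'\notin T$,

$$\mathbb E\Delta_{rr}^2\le\frac{\alpha^2s^2|T|}M\le\frac{16k}M,\qquad\mathbb E\Delta_{rr'}^2=\alpha^2f\frac{s^2}{M^2}\le\frac2M.$$

The entries $\Delta_{rr'}$ with $r\le r'$ are centered and pairwise uncorrelated. For two diagonal entries this follows from the independence of the $N_r$, and for all other pairs from the random signs. Using $\|u_r\|\le1$,

$$\mathbb E\|U^\top\Delta Z\|_F^2\le\frac{16k}M\sum_r\|z_r\|^2+\frac2M\sum_{r<r'}\|u_rz_{r'}^\top+u_{r'}z_r^\top\|_F^2\le\frac{20k}M\|Z\|_F^2.\tag{6}$$

The rows of $KA$, and those of $WZ=WA-WU(KA)$, lie in the row space of $SA$. We may therefore apply (1) with

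$$C=KA+U^\top WZ=U^\top A+U^\top\Delta Z.$$

By (5) and (6), the conditional expected excess error is at most $(100k/M)\|A^\perp\|_F^2$. Markov's inequality proves (a).

For (b), let $A$ be the $k\times k$ identity padded with zeros. If $\mathrm{SCW}(S,A)=A$, then the first $k$ columns of $S$ contain a non-zero $k\times k$ minor. A non-zero term in its expansion gives distinct representatives of $N_1,\dots,N_k$. $\square$

## D Proof of Theorem 2.4

### D.1 Preliminaries

By padding $A$ with zeros, we may assume $n=d=12\max\{M,k\}$. We use two known facts.

- *Sign patterns* (Warren [25], in the form given in [6]). A list of $t\ge p$ real polynomials of degree at most $b$ in $p$ variables takes at most $(8ebt/p)^p$ sign patterns in $\{-,0,+\}^t$.
- *Spectral norm* (a consequence of [29, Theorem 4.4.5]). Let $k\le n$. An $n\times k$ matrix with independent centered entries in $[-1,1]$ has spectral norm at most $C_1\sqrt n$ with probability at least $0.999$, where $C_1$ is an absolute constant.

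Let $L=2^{52}$ and $\Gamma=\{\pm1,\pm3,\dots,\pm(L-1)\}$. Draw $G$ uniformly from $\Gamma^{n\times k}$.

### D.2 A Matrix Far from Every Sketch

**Lemma D.1.** *Fix a pattern with at most $s\le2k/3$ positions per column. With probability at least $1-2^{-nk}$, every $S$ fitting it and every $Y\in\mathbb R^{M\times k}$ satisfy $\|G-S^\top Y\|_F^2\ge nk/8$.*

*Proof.* The entries of $S^\top Y$ are polynomials of degree at most two in at most $ns+Mk\le3nk/4$ variables. Add unused variables so that there are exactly $3nk/4$.

Round each entry to the nearest element of $\Gamma$, breaking ties upward. The result is determined by comparing each entry with the $L-1$ midpoints of $\Gamma$. By the bound on sign patterns, there are at most $(64L)^{3nk/4}$ rounded matrices.

For each rounded matrix, at most $2^{nk}L^{nk/8}$ members of $\Gamma^{n\times k}$ differ from it in at most $nk/8$ entries. So the probability that $G$ is this close to some rounded matrix is at most

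$$(64L)^{3nk/4}\,2^{nk}\,L^{nk/8}\,L^{-nk}=\big(2^{11/2}L^{-1/8}\big)^{nk}=2^{-nk}.$$

Wherever the rounded entry differs from the entry of $G$, the unrounded entry differs from it by at least one. The lemma follows. $\square$

### D.3 Putting Everything Together

For each pattern, with probability at least $0.99$ over $G$, the conclusion of Lemma D.1 holds and $\|G\|_2\le C_1L\sqrt n$. By averaging, we can fix $G$ so that both hold with probability at least $0.99$ over the pattern.

Let $U\in\mathbb R^{n\times k}$ have orthonormal columns whose span contains the columns of $G$, and put $A=I+UU^\top$. Then

$$\|A-A_k\|_F^2=n-k,\qquad\|A\|_F^2=n+3k\le15\max\{M,k\}.$$

Take a pattern for which both properties hold, and any $S$ fitting it. Let $Q$ be the orthogonal projection onto the row space of $\mathrm{SCW}(S,A)$. Since $Q$ has rank at most $k$ and $A^2=I+3UU^\top$,

$$\|A-\mathrm{SCW}(S,A)\|_F^2\ge\|A(I-Q)\|_F^2\ge n-k+3\|U-QU\|_F^2.$$

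The range of $Q$ lies in that of $AS^\top$, so $QU=AS^\top Y$ for some $Y$. As $AU=2U$ and $A\succeq I$,

$$\|U-QU\|_F=\tfrac12\|A(U-2S^\top Y)\|_F\ge\tfrac12\|U-2S^\top Y\|_F.$$

Multiplying on the right by $U^\top G$ and applying Lemma D.1 gives

$$\|U-2S^\top Y\|_F^2\ge\frac{\|G-S^\top(2YU^\top G)\|_F^2}{\|G\|_2^2}\ge\frac k{8C_1^2L^2}.$$

The excess error is therefore at least $3k/(32C_1^2L^2)$. Comparing with the bound on $\|A\|_F^2$ proves the theorem. $\square$

## E Proof of Corollary 2.5

**The term $k/\epsilon$.** Relative error $\epsilon$ implies additive error $\epsilon$. On the $k\times k$ identity, additive error $\epsilon\le1/2$ requires $M\ge k/2$. Theorem 2.4 then gives $M=\Omega(k/\epsilon)$ in all three cases. Together with Theorem 2.1, this proves part 1.

**The shared pattern.** Here $\mu(t)$ is the probability that some bin receives more than $s$ of $t$ balls thrown uniformly into $m$ bins. Thus

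$$\mu(t)\le\binom t{s+1}m^{-s}\le t(et/M)^s.$$

So $\mu(4k)\le0.005$ once $M\ge4ek(800k)^{1/s}$, and Theorem 2.3(a) gives the upper bound in part 2.

For the lower bound, suppose $M\le k^{1+1/s}/16$. If $M<k$, then $\mu(k)=1$. Otherwise $k\ge16^s$ and $m\ge k/s\ge2$. A given bin receives more than $s$ of $k$ balls with probability

$$p\ge\binom k{s+1}m^{-(s+1)}(1-1/m)^k\ge\Big(\frac k{2M}\Big)^{s+1}4^{-s}.$$

Since $2s\le2^s$,

$$mp\ge\frac k{2s}\Big(\frac k{8M}\Big)^s\ge k\Big(\frac k{16M}\Big)^s\ge1.$$

Bin loads are negatively associated [13], so the probability that all of them are at most $s$ is at most $(1-p)^m\le1/e$. Hence $\mu(k)\ge1-1/e$, and Theorem 2.3(b) completes part 2.

**The stacked pattern.** Let $s\ge2$ and $M\ge2e^2t$. If $t$ columns have no distinct representatives, then by Hall's theorem some $a\ge2$ of them have all their positions in a set of $a-1$ rows. Fix the columns and the set of rows. By the AM–GM inequality across the layers, this event has probability at most $((a-1)/M)^{sa}\le((a-1)/M)^{2a}$. Therefore

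$$\mu(t)\le\sum_{a=2}^t\binom ta\binom M{a-1}\Big(\frac{a-1}M\Big)^{2a}\le\sum_{a\ge2}\Big(\frac{e^2t}M\Big)^a\le2\Big(\frac{e^2t}M\Big)^2.$$

Taking $t=4k$ in Theorem 2.3(a) shows that $M=O(k/\epsilon)$ suffices. This proves part 3. $\square$
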